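\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{A short proof of null controllability for a weakly degenerate stochastic parabolic equation with a gradient term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Chen and Wang proved that the stochastic parabolic equation on $(0,1)$ with diffusion coefficient $x^\alpha$, Dirichlet conditions and bounded adapted lower order coefficients, including a gradient term, is null controllable when $0<\alpha<\frac12$. One control is localized in the drift, and the other acts on the whole interval in the noise. We give a short proof, valid for all $0<\alpha<1$. It estimates a spatial primitive of the adjoint state, with a weight whose exponent is linear near the degenerate point. It needs no regularization, no auxiliary control problem and no earlier Carleman estimate. We also derive their Lipschitz stability for a time-dependent random source, whose known spatial factor is Lipschitz and bounded away from zero, from the It\^o isometry and final data alone. An independent appendix reproves their backward and forward Carleman estimates by a single computation.

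\vskip 0.3cm
{\bf AMS Subject Classifications:} 93B05, 93B07, 35K65, 60H15, 35R30

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, gradient term, Carleman estimate, null controllability, inverse random source problem.
\end{abstract}

\section{Introduction}

Fix a real Brownian motion $B$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. Write $I=(0,1)$, $Q_T=I\times(0,T)$, $\omega=(x_1,x_2)$ with $0<x_1<x_2<1$, and $\omega_T=\omega\times(0,T)$. We return to two problems solved by Wu, Chen and Wang \cite{WCW}.

\vspace{2mm}
\noindent{\bf Null controllability.} Given bounded adapted coefficients $a,b,c$, choose $(g,G)$ so that the solution of
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\dd y-(x^\alpha y_x)_x\dd t=(ay_x+by+g\mathbf 1_\omega)\dd t+(cy+G)\dd B(t),&(x,t)\in Q_T,\\
y(0,t)=y(1,t)=0,&t\in(0,T),\\
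y(x,0)=y_0(x),&x\in I,
\end{array}\right.
\end{equation}
vanishes at time $T$ almost surely.

\vspace{2mm}
\noindent{\bf Inverse random source problem.} Given $r$ and $y_0$, recover $h$ from observations of the solution of
\begin{equation}\label{inv}
\left\{\begin{array}{ll}
\dd y-(x^\alpha y_x)_x\dd t=h(t)r(x,t)\dd B(t),&(x,t)\in Q_T,\\
y(0,t)=0\ \text{ if }0<\alpha<1,\quad (x^\alpha y_x)(0,t)=0\ \text{ if }1\le\alpha<2,&t\in(0,T),\\
y(1,t)=0,\quad y(x,0)=y_0(x),&(x,t)\in Q_T.
\end{array}\right.
\end{equation}

Carleman estimates for deterministic degenerate equations were developed in \cite{ACF,CMV}, and in \cite{CFR} for operators in nondivergence form. First order terms are treated in \cite{FT} when their coefficient vanishes at the degenerate point, and in \cite{WD,Du} for bounded coefficients and $\alpha<\frac12$. For deterministic coefficients independent of time, see also the flatness method of \cite{MRR}. In the stochastic setting we refer to \cite{TZ,Liu,BBEM} for nondegenerate equations, and to \cite{LY,BFKM,YZ} for degenerate ones. The equations controlled in the recent papers \cite{BFKM,YZ} have no gradient term.

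The difficulty in (\ref{state}) is that the adjoint equation contains $(az)_x$, while $a$ is neither differentiable nor small at $x=0$. The established remedy, used in \cite{FT,Du,BBEM,WCW}, is the duality method of Imanuvilov and Yamamoto \cite{IY}. In \cite{WCW} the coefficient is first replaced by $(x+\varepsilon)^\alpha$, and a Carleman estimate uniform in $\varepsilon$ is obtained by gluing a degenerate estimate to a nondegenerate one. This estimate solves an auxiliary control problem, which yields a second estimate by duality. A further nondegenerate estimate removes a remainder, and finally $\varepsilon\to0$. The outcome is \cite[Theorem 4.1]{WCW}, the null controllability of (\ref{state}) for $\alpha\in(0,\frac12)$.

Our main purpose is to prove that theorem without any of these steps. We integrate the adjoint equation once in $x$. The primitive $w$ of $z$ then solves an equation with a square integrable source, in which $(az)_x$ has become $az$. We apply It\^o's formula to
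\[
\int_I e^{2l}\Big(\frac12z^2-l_x^2w^2\Big)\dd x
\]
and complete one square. Three features keep the argument short.
\begin{itemize}
\item The functional contains no derivative of $z$, so the computation applies directly to weak solutions.
\item If $w$ is normalized inside $\omega$, both $w$ and $w_x=z$ are observed there, so no Caccioppoli inequality is needed.
\item The exponent $l$ can be linear in $x$ near $0$. Positivity then comes from $(x^\alpha)'>0$ and holds pointwise, so no Hardy inequality is needed.
\end{itemize}
The whole proof occupies Sections 2--4. It only requires $x^{-\alpha}$ to be integrable, and therefore covers $0<\alpha<1$. We know of no earlier proof for $\frac12\le\alpha<1$ with a merely bounded, time-dependent $a$.

Passing to a primitive is a familiar device in one dimension. Differentiating a weighted quadratic form in time underlies the Carleman method \cite{FI,TZ} and logarithmic convexity \cite{BP}. Our contribution is the choice of primitive, form and weight that closes the estimate for (\ref{state}) directly.

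For (\ref{inv}) we show that the stability theorem \cite[Theorem 5.1]{WCW} follows by testing against the first eigenfunction. The use of eigenfunctions with the It\^o isometry is standard for random sources; see for instance \cite{NHZ}. Thus neither application needs the Carleman estimates \cite[Theorems 3.1, 3.2, 3.5, 3.6]{WCW}. Since these have their own interest, we prove them too, in the Appendix. We do not reprove the intermediate statements of \cite[Section 4.1]{WCW}, which Theorem \ref{carl} replaces.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$. The spaces $L^2_{\mathcal F}(0,T;H)$ and $L^\infty_{\mathcal F}(0,T;H)$ consist of progressively measurable $H$-valued processes that are square integrable, respectively bounded. We omit $\dd x$ and $\dd t$ from integrals when the domain is indicated.

Section 2 recalls the variational setting. Section 3 contains the Carleman estimate for the primitive, and Section 4 deduces null controllability. Section 5 treats the inverse problem. Section 6 is the Appendix.

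\section{Well-posedness}

Let $p(x)=x^\alpha$. Denote by $H^1_\alpha$ the space of $\zeta\in L^2(I)$ that are locally absolutely continuous on $(0,1]$ and satisfy $\int_Ip\zeta_x^2<\infty$, $\zeta(1)=0$ and, if $\alpha<1$, also $\zeta(0)=0$. Its squared norm is $\|\zeta\|^2+\int_Ip\zeta_x^2$.

We use the following standard facts \cite{KR}, \cite{HP}, \cite[Section 3]{DM}. Let $V\subset L^2(I)\subset V^*$ be a Gelfand triple of separable Hilbert spaces. Let $\mathfrak a$ be a progressively measurable, uniformly bounded bilinear form on $V$ with $\mathfrak a(\zeta,\zeta)\ge\delta\|\zeta\|_V^2-C\|\zeta\|^2$ for some $\delta>0$. For square integrable data and bounded $c$, the equations
\begin{align*}
\dd(y,\zeta)&=[(f,\zeta)-\mathfrak a(y,\zeta)]\dd t+(cy+F,\zeta)\dd B,&y(0)&=y_0,\\
\dd(z,\zeta)&=\mathfrak a(\zeta,z)\dd t+(Z,\zeta)\dd B,&z(T)&=z_T,
\end{align*}
required for all $\zeta\in V$, have unique solutions with
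\[
y,z\in L^2_{\mathcal F}(0,T;V)\cap L^2(\Omega;C([0,T];L^2(I))),\qquad Z\in L^2_{\mathcal F}(0,T;L^2(I)).
\]
Moreover, if $u$ is in the class of $y$ and $\dd u=u_1\dd t+u_2\dd B$ with $u_1\in L^2_{\mathcal F}(0,T;V^*)$ and $u_2\in L^2_{\mathcal F}(0,T;L^2(I))$, then $\dd\|u\|^2=(2\langle u_1,u\rangle+\|u_2\|^2)\dd t+2(u,u_2)\dd B$, and the stochastic integral has mean zero.

From here to the end of Section 4, we assume $0<\alpha<1$ and $a,b,c\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$. For bounded $e\ge0$ and $0<\delta\le1$, splitting the integral at $\delta$ gives
\begin{equation}\label{split}
\int_Ix^{-\alpha}e\le\frac{\delta^{1-\alpha}}{1-\alpha}\sup_Ie+\delta^{-\alpha}\int_Ie .
\end{equation}
For $\zeta\in H^1_\alpha$, the Cauchy--Schwarz inequality gives $\sup_I\zeta^2\le(1-\alpha)^{-1}\int_Ip\zeta_x^2$. Taking $e=\zeta^2$ and $\delta$ small in (\ref{split}), we see that
\[
\mathfrak a(y,\zeta)=\int_I(py_x\zeta_x-ay_x\zeta-by\zeta)
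\]
satisfies the above hypotheses on $V=H^1_\alpha$. Hence (\ref{state}) is well posed. So is the backward equation
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\dd z+(pz_x-az)_x\dd t=-bz\,\dd t+Z\dd B(t),&(x,t)\in Q_T,\\
z(0,t)=z(1,t)=0,\quad z(x,T)=z_T(x),&(x,t)\in Q_T,
\end{array}\right.
\end{equation}
for every $z_T\in L^2(\Omega,\mathcal F_T,\mathbb P;L^2(I))$. The coefficient $c$ is left out of (\ref{adj}) because $G$ will absorb it.

\section{Carleman estimate for the primitive of the adjoint state}

Choose $0\le\mu\in C_0^\infty(\omega)$ with $\int_I\mu=1$, and define
\[
J\zeta(x)=\int_\omega\mu(x')\int_{x'}^x\zeta(x'')\,\dd x''\dd x'.
\]
Thus $J\zeta$ is the primitive of $\zeta$ with $\int_I\mu J\zeta=0$. Choose a smooth function $\psi<0$ on $[0,1]$ with
\[
\psi'=1\ \text{ on }[0,x_1],\qquad \psi'=-x^{-2}\ \text{ on }[x_2,1],
\]
and for $s\ge1$ set
\[
\xi(t)=\frac1{t(T-t)},\qquad \tau=s\xi^{2/(1-\alpha)},\qquad l=\tau\psi,\qquad k=l_x,\qquad\rho=e^{2l}.
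\]
Constants $C$ and $c_1$ below depend only on $\alpha,\omega,T$ and the bounds of $a,b$. We take $s$ so large that $\tau\ge1$. Note that $|k|\le C\tau$, that $|l_t|+|k_t|\le C\xi\tau$, and that each $\tau^n\rho$ is bounded independently of $s$ and tends to zero as $t\to0,T$.

\begin{thm}\label{carl}
Let $0<\alpha<1$ and $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$. There are $s_0$ and $C$ such that, for $s\ge s_0$, every solution of (\ref{adj}) satisfies, with $w=Jz$,
\begin{equation}\label{carlest}
\E\int_{Q_T}\rho\,(\tau z^2+\tau^3w^2)\le C\,\E\int_{\omega_T}z^2+C\,\E\int_{Q_T}Z^2 .
\end{equation}
\end{thm}

We first record the equation of $w$.

\begin{lem}\label{prim}
Let $f=az-J(bz)-\int_\omega\big((p\mu)'+a\mu\big)z$. Then
\begin{equation}\label{weq}
\dd w=(f-pz_x)\dd t+JZ\,\dd B,\qquad \dd z=(f-pz_x)_x\dd t+Z\,\dd B,
\end{equation}
in $L^2(I)$ and $(H^1_\alpha)^*$ respectively, and
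\begin{equation}\label{fbound}
\rho f^2\le C\Big(\rho z^2+\int_I\rho z^2+\int_\omega z^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Given $\phi\in L^2(I)$, let $\Phi(x)=\int_x^1(\phi-\mu\int_I\phi)$. Then $\Phi\in H_0^1(I)\subset H^1_\alpha$, and $(J\zeta,\phi)=(\zeta,\Phi)$ for all $\zeta\in L^2(I)$. Testing (\ref{adj}) with $\Phi$ gives
\[
\dd(w,\phi)=\Big(az-pz_x-J(bz)+\int_I\mu(pz_x-az),\ \phi\Big)\dd t+(JZ,\phi)\dd B .
\]
Since $\int_I\mu pz_x=-\int_I(p\mu)'z$, this is the first equation. The second is (\ref{adj}) itself.

Let $I_x$ be the interval between $x$ and $\omega$, empty if $x\in\omega$. Then $|J\zeta(x)|\le\int_\omega|\zeta|+\int_{I_x}|\zeta|$. Since $\psi$ increases towards $\omega$ from both sides, we have $\rho(x)\le\rho$ on $I_x$. Also $\rho\le1$. Hence $\rho\,|J\zeta|^2\le2\int_\omega\zeta^2+2\int_I\rho\zeta^2$, and (\ref{fbound}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{carl}]
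Put
\[
N=z_x+2kz+2k^2w,\qquad e=\rho\,(z^2+\tau^2w^2),\qquad \mathcal M(t)=\int_I(\rho pN^2+\tau e).
\]
Since $z\in L^2_{\mathcal F}(0,T;H^1_\alpha)$, we have $\E\int_0^T\mathcal M<\infty$. Steps 1 and 2 are carried out at a fixed time and sample point for which $z\in H^1_\alpha$. There $z$ is absolutely continuous on $[0,1]$.

\vspace{1mm}
{\em Step 1. Completing the square.} Let
\[
P=kz^2+2k^2zw+2k^3w^2,\qquad R=(pk)_xz^2+2(pk^2)_xzw+2(pk^3)_xw^2 .
\]
From $w_x=z$ and $\rho_x=2k\rho$ we get $(\rho pP)_x=\rho R+\rho p\,(2kz+2k^2w)N$. As $2kz+2k^2w=N-z_x$, this reads
\begin{equation}\label{ident}
\rho pz_xN=\rho pN^2+\rho R-(\rho pP)_x .
\end{equation}
The product $\rho pP$ vanishes at $x=0$. At $x=1$ it equals $2\rho k^3w^2\le0$. Next,
\[
R=\begin{cases}
\alpha\tau x^{\alpha-1}\big[(z+kw)^2+(kw)^2\big]&\text{on }(0,x_1],\\[1mm]
\tau x^{\alpha-3}\big[(2-\alpha)z^2+2(4-\alpha)z(kw)+2(6-\alpha)(kw)^2\big]&\text{on }[x_2,1].
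\end{cases}
\]
Both brackets are positive definite in $(z,kw)$; the second has determinant $8-8\alpha+\alpha^2>0$. So $\rho R\ge c_1\tau e$ outside $\omega$, with $0<c_1\le1$. On $\omega$ we have $w^2\le\int_\omega z^2$, whence $\int_\omega(\rho|R|+\tau e)\le C\int_\omega z^2$. Integrating (\ref{ident}) gives
\begin{equation}\label{coer}
\int_I\rho pz_xN\ge c_1\mathcal M-C\int_\omega z^2 .
\end{equation}

{\em Step 2. The singular factor $x^{-\alpha}$.} We have $e_x=2ke+2\rho z(N-2kz-2k^2w+\tau^2w)$, so
\[
|e_x|\le\rho pN^2+x^{-\alpha}e+C\tau e,\qquad
\sup_Ie\le\int_I(e+|e_x|)\le C\mathcal M+\int_Ix^{-\alpha}e .
\]
Now (\ref{split}) with $\delta=1/\tau$ yields $\int_Ix^{-\alpha}e\le C\tau^{\alpha-1}\big(\mathcal M+\int_Ix^{-\alpha}e\big)$. For large $s$ the last term is absorbed. Since $\xi^2\tau^{\alpha-1}=s^{\alpha-1}$, we obtain
\begin{equation}\label{sing}
\xi^2\int_Ix^{-\alpha}e\le Cs^{\alpha-1}\mathcal M .
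\end{equation}

{\em Step 3. It\^o's formula.} Extended by zero at $t=0,T$, the functions $e^l$ and $ke^l$ are smooth on $\overline{Q_T}$. Using (\ref{weq}), apply It\^o's formula to $\frac12\|e^lz\|^2-\|ke^lw\|^2$, which vanishes at both times:
\[
0=\E\int_{Q_T}\rho\Big[(pz_x-f)N+l_t(z^2-2k^2w^2)-2kk_tw^2+\tfrac12Z^2-k^2(JZ)^2\Big].
\]
Moreover
\[
(\rho l_twz)_x=\rho\big[l_twN+l_t(z^2-2k^2w^2)+k_twz\big],
\]
and the left side has integral zero over $I$ because $z(0)=z(1)=0$. Therefore
\begin{equation}\label{ito}
\E\int_{Q_T}\rho pz_xN\le\E\int_{Q_T}\rho\big[(f+l_tw)N+k_tw(z+2kw)+k^2(JZ)^2\big].
\end{equation}

{\em Step 4. Absorption.} We have
\begin{gather*}
(f+l_tw)N\le\tfrac{c_1}2pN^2+Cx^{-\alpha}(f^2+l_t^2w^2),\\
\rho l_t^2w^2+\rho|k_tw(z+2kw)|\le C\xi^2e,\qquad \rho k^2(JZ)^2\le C\|Z\|^2 .
\end{gather*}
Insert these bounds, (\ref{fbound}) and (\ref{coer}) in (\ref{ito}). Since $x^{-\alpha}$ is integrable and at least $1$, and $\xi\ge4/T^2$, we get
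\[
\frac{c_1}2\,\E\int_0^T\mathcal M\le C\,\E\int_{Q_T}\xi^2x^{-\alpha}e+C\,\E\int_{\omega_T}z^2+C\,\E\int_{Q_T}Z^2 .
\]
By (\ref{sing}), the first term on the right is absorbed when $s$ is large. This proves (\ref{carlest}).
\end{proof}

\section{Null controllability}

The case $\alpha<\frac12$ of the next theorem is \cite[Theorem 4.1]{WCW}.

\begin{thm}\label{main}
Let $0<\alpha<1$ and $a,b,c\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$. For every $y_0\in L^2(\Omega,\mathcal F_0,\mathbb P;L^2(I))$ there are $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$ and $G\in L^2_{\mathcal F}(0,T;L^2(I))$ for which the solution of (\ref{state}) satisfies $y(\cdot,T)=0$, $\mathbb P$-a.s.
\end{thm}

\begin{proof}
For a solution of (\ref{adj}), It\^o's formula gives $\frac{\dd}{\dd t}\E\|z\|^2\ge2\E\,\mathfrak a(z,z)\ge-C\E\|z\|^2$. Hence $\E\|z(0)\|^2\le C\E\|z(t)\|^2$ for all $t$. Fix $s=s_0$ in Theorem \ref{carl}. As $\rho\tau$ has a positive lower bound for $T/3\le t\le2T/3$, we obtain
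\begin{equation}\label{obs}
\E\|z(0)\|^2\le C\,\E\int_{\omega_T}z^2+C\,\E\int_{Q_T}Z^2 .
\end{equation}
Thus $(z|_\omega,Z)\mapsto-\E(y_0,z(0))$ is a well-defined bounded linear functional on a subspace of $L^2_{\mathcal F}(0,T;L^2(\omega))\times L^2_{\mathcal F}(0,T;L^2(I))$. By the Hahn--Banach and Riesz theorems, some $(g,G_0)$ in this product satisfies
\[
-\E(y_0,z(0))=\E\int_{\omega_T}gz+\E\int_{Q_T}G_0Z\qquad\text{for all }z_T .
\]
Let $y$ solve (\ref{state}) with $cy+G$ replaced by $G_0$. It\^o's formula for $(y,z)$ gives
\[
\E(y(T),z_T)=\E(y_0,z(0))+\E\int_{\omega_T}gz+\E\int_{Q_T}G_0Z=0
\]
for all $z_T$, so $y(T)=0$. Finally, $y$ solves (\ref{state}) with $G=G_0-cy$.
\end{proof}

\section{Stability for the inverse problem}

For $0<\alpha<2$, the space $H^1_\alpha$ is compactly embedded in $L^2(I)$; see \cite{ACF} or \cite[Lemma 2.1]{YZ}. So $\int_Ip\zeta_x^2$ attains its minimum $\mu_1$ on $\{\zeta\in H^1_\alpha:\|\zeta\|=1\}$. The modulus of a minimizer is again a minimizer, so there is a normalized eigenfunction $e_1\ge0$. The following result contains \cite[Theorem 5.1]{WCW}, and does not use the observation on $\omega_T$.

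\begin{thm}
Let $0<\alpha<2$, and let $r\in L^\infty_{\mathcal F}(0,T;W^{1,\infty}(I))$ satisfy $|r|\ge r_0>0$. If $y^{(1)},y^{(2)}$ solve (\ref{inv}) with the same $y_0$ and with sources $h^{(1)},h^{(2)}\in L^2_{\mathcal F}(0,T)$, then
\[
\E\int_0^T|h^{(1)}-h^{(2)}|^2\le\frac{e^{2\mu_1T}}{r_0^2\|e_1\|_{L^1(I)}^2}\,\E\|y^{(1)}(T)-y^{(2)}(T)\|^2 .
\]
\end{thm}

\begin{proof}
Let $y$ and $h$ be the differences. Testing with $e_1$ gives $\dd(y,e_1)=-\mu_1(y,e_1)\dd t+h\,(r,e_1)\dd B$ with zero initial value. By the It\^o isometry,
\[
\E\|y(T)\|^2\ge\E(y(T),e_1)^2=\E\int_0^Te^{-2\mu_1(T-t)}h^2(r,e_1)^2 .
\]
The continuous function $r(\cdot,t)$ has no zero, hence has one sign. Thus $|(r,e_1)|\ge r_0\|e_1\|_{L^1(I)}$.
\end{proof}

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

Nothing above depends on this section, and its notation is independent. We prove the backward and forward Carleman estimates of \cite[Section 3]{WCW} together. The multiplier is the classical one \cite{FI,TZ}. As in \cite{BFKM,YZ} we work with one weight on the whole interval, and as in \cite{YZ} we justify the computation by spectral projection.

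Let $0<\alpha<2$. Assume either that $\varepsilon=0$ and $\beta=2-\alpha$, or that $0<\varepsilon<1$ and
\begin{equation}\label{beta}
1-\tfrac\alpha2<\beta\le2-\alpha,\qquad \beta>1\ \text{ if }\alpha<1,\qquad\beta\ge3-2\alpha\ \text{ if }\alpha\ge1 .
\end{equation}
This includes the range \cite[(3.2)]{WCW}. Put
\[
X=x+\varepsilon,\qquad p=X^\alpha,\qquad m=2\alpha+\beta-2,\qquad\nu=\alpha-m=2-\alpha-\beta\in[0,1).
\]
Let $V$ be defined like $H^1_\alpha$, with this $p$. For $\sigma=\pm1$ we consider solutions $u\in L^2_{\mathcal F}(0,T;V)$ of
\begin{equation}\label{ueq}
\dd u+\sigma(pu_x)_x\dd t=f\dd t+F\dd B,\qquad f,F\in L^2_{\mathcal F}(0,T;L^2(I)),
\end{equation}
in the sense of Section 2. When $\alpha\ge1$ this includes the condition $(pu_x)(0,t)=0$.

Fix $x_1<x_3<x_4<x_2$ and $\eta\in C^2((0,1])$ such that $0\le\eta\le M$, $\eta=X^\beta-\varepsilon^\beta$ on $[0,x_3]$, and $\eta'<0$ on $[x_4,1]$. The function $\chi\eta_1+(1-\chi)\eta_2$ of \cite{WCW} is of this kind. Define
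\[
\begin{array}{lll}
\sigma=1:&\tau=s\,t^{-2}(T-t)^{-2},&l=\tau(e^{\lambda\eta}-e^{2\lambda M}),\\[1mm]
\sigma=-1:&\tau=s\,e^{\lambda(2\lambda t-t^2)},&l=\tau e^{\lambda\eta}.
\end{array}
\]
These are the exponents $s\varphi$ and $s\Phi$ of \cite{WCW}. Set $\rho=e^{2l}$, $\kappa=\lambda\tau e^{\lambda\eta}$, $k=l_x=\kappa\eta'$, and
\begin{gather*}
\mathfrak m=\rho X^m\big(\kappa u_x^2+\kappa^3X^{2\beta-2}u^2\big),\qquad\mathcal M(u)=\int_I\mathfrak m,\\
\mathcal O(u)=\tau^3\int_\omega\rho u^2+s^{-1}\tau^3\varepsilon^{1-\nu}(\rho u^2)|_{x=0},
\end{gather*}
where the last term is absent if $\varepsilon=0$. Positive constants $c,C$ may depend on $\alpha,\beta,T,M$, the points $x_i$, an upper bound for $\|\eta\|_{C^2[x_3,1]}$ and a positive lower bound for $|\eta'|$ on $[x_4,1]$. They do not otherwise depend on $\varepsilon$. Constants $C_\lambda$ may also depend on $\lambda$.

\begin{thm}\label{both}
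Under these assumptions, the following hold for $\lambda\ge C$ and $s\ge C_\lambda$.

{\rm(i)} If $\sigma=1$, then
\[
\E\int_0^T\mathcal M(u)\le C\,\E\int_{Q_T}\rho f^2+C_\lambda\E\int_{Q_T}\tau^2\rho F^2+C_\lambda\E\int_0^T\mathcal O(u).
\]

{\rm(ii)} If $\sigma=-1$, $u(\cdot,0)=0$ and $F\in L^2_{\mathcal F}(0,T;H^1(I))$, then
\[
\E\int_0^T\mathcal M(u)+\E\int_{Q_T}\kappa\rho F^2\le C\,\E\int_{Q_T}\rho(f^2+sF_x^2)+C_\lambda\E\Big(\int_0^T\mathcal O(u)+s^2\int_I(\rho u^2)|_{t=T}\Big).
\]
\end{thm}

Part (i) gives Theorems 3.1 and 3.2 of \cite{WCW}, and part (ii) gives Theorems 3.5 and 3.6.

\begin{proof}
We may assume $\lambda\ge T+1$ and $\tau\ge1$. In both cases $\tau\ge cs$ and $|\tau'|+|\tau''|\le C_\lambda\tau^2/s$. We write $\int$ for $\int_I$, and $[\,\cdot\,]_0^1$ for the difference of boundary values.

\vspace{1mm}
{\em Step 1. Preliminaries.} Put $U=e^lu$ and $q=pu_x$. Since $|k|\le C\kappa X^{\beta-1}$, the density $\mathfrak m$ is comparable to $X^m(\kappa U_x^2+\kappa^3X^{2\beta-2}U^2)$, with constants independent of $\lambda$ and $s$. In particular $\tau^2X^{m+\beta-1}|UU_x|\le C\mathfrak m$. Integrating $(X^{1-\nu}U^2)_x$ and using $1-\nu\ge m+\beta-1$, we get
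\begin{equation}\label{trace}
\varepsilon^{1-\nu}U^2|_{x=0}+(1-\nu)\int X^{-\nu}U^2\le2\int X^{1-\nu}|UU_x|\le C\tau^{-2}\mathcal M(u).
\end{equation}
For $\varepsilon>0$ and $Y\in V$ we also have
\begin{equation}\label{hardy}
\int X^{m-1}YY_x\le c_0\int X^mY_x^2,\qquad c_0=\frac2{1-m}\ \text{ if }\alpha<1,\quad c_0=0\ \text{ if }\alpha\ge1 .
\end{equation}
Indeed, the left side equals $\frac{1-m}2\int X^{m-2}Y^2-\frac12\varepsilon^{m-1}Y(0)^2$. If $\alpha\ge1$, then $m\ge1$ and this is nonpositive. If $\alpha<1$, then $Y(0)=0$ and the Cauchy--Schwarz inequality gives (\ref{hardy}). Set $a_0=\beta(\alpha+2\beta-2)>0$ and $b_0=\beta\nu(1-\nu)\ge0$. Then
\begin{equation}\label{gap}
a_0-b_0c_0>0,\qquad1-\nu c_0>0,
\end{equation}
because for $\alpha<1$ these numbers equal $\beta(2-\alpha)(\beta-1)/(1-m)$ and $(\beta-1)/(1-m)$. When $\varepsilon=0$ we have $\nu=b_0=0$, and (\ref{hardy}) is not needed.

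Let $\Pi_n$ project onto the first $n$ eigenfunctions of $-\partial_x(p\,\partial_x)$ with form domain $V$. Then $\Pi_nu$ solves (\ref{ueq}) with data $\Pi_nf$, $\Pi_nF$, and $\Pi_n\to{\rm Id}$ strongly in both $L^2(I)$ and $V$. Until the passage to the limit in Step 4, we assume that $u,f,F$ take values in the range of $\Pi_n$. For $\varepsilon>0$ the eigenfunctions are smooth. For $\varepsilon=0$ they are power series in $x^{2-\alpha}$, multiplied by $x^{1-\alpha}$ if $\alpha<1$. In that case $u$ and $q$ are bounded and $uq$, $kq^2$, $pk$ tend to $0$ at $x=0$, so every boundary term at $0$ below vanishes.

\vspace{1mm}
{\em Step 2. The identity.} Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,x_1]$ and supported in $[0,x_3)$. Define
\begin{gather*}
g=\kappa\big[\chi(p\eta')'+\lambda p\eta'^2\big]\ge0,\qquad j=(pk)_x-g=\kappa(1-\chi)(p\eta')',\\
h=2pk^2+g,\qquad\tilde h=h-\sigma l_t,\qquad L=2kq+hu,\qquad N=q_x+2kq+\tilde hu,\\
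\Lambda=2pk_x+p'k,\qquad P=kq^2+hu(q+pku).
\end{gather*}
The cut-off makes $g$ continuously differentiable although $\eta$ is only $C^2$. Differentiation gives
\[
(\rho P)_x-\rho(q_x+L)L=\rho\big[(k_x+g/p)q^2+h_xu(q+pku)+jhu^2\big]=:R .
\]
Since $pk_x+g=\Lambda-j$, $h_x=2k\Lambda+g_x$ and $e^l(q+pku)=pU_x$, we have
\begin{equation}\label{R}
R=p\Lambda(U_x^2+k^2U^2)+pg_xUU_x-j\rho(pu_x^2-hu^2).
\end{equation}
Expanding $(\rho pku^2)_x$ and $(\zeta\rho uq)_x$, we also find
\begin{equation}\label{aux}
\rho uL=(pkU^2)_x-jU^2,\qquad\int\zeta\rho(pu_x^2-\tilde hu^2)=-\int\rho u(\zeta N+\zeta_xq).
\end{equation}
Let $\mathcal E(u)=\frac12\int\rho(pu_x^2-\tilde hu^2)$. Its derivative in a direction $v$ is $-\int\rho Nv$. By (\ref{aux}) with $\zeta=l_t$, its explicit time derivative is $-\int\rho u(l_tN+k_tq)-\frac12\int\tilde h_tU^2$. The finite-dimensional It\^o formula therefore gives
\begin{equation}\label{ito2}
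\sigma\frac{\dd}{\dd t}\E\,\mathcal E(u)=\E\Big[\mathcal D-\sigma\int\rho fN+\sigma\mathcal E(F)\Big],
\end{equation}
where, by the definition of $R$ and the first identity in (\ref{aux}),
\begin{align*}
\mathcal D&=\int\rho N(N-L)-\sigma\int\big(\rho k_tuq+\tfrac12\tilde h_tU^2\big)\\
&=\int(\rho N^2+R)-[\rho P]_0^1+\sigma[l_tpkU^2]_0^1-\sigma\int\big(pk_tUU_x+(l_tj+\tfrac12\tilde h_t)U^2\big).
\end{align*}

{\em Step 3. A lower bound.} We claim that
\begin{equation}\label{D}
\mathcal D\ge\tfrac12\int\rho N^2+c\mathcal M(u)-C_\lambda\mathcal O(u).
\end{equation}
At $x=1$ we have $P=kq^2\le0$. At $x=0$, for $\varepsilon>0$, $P$ equals $kq^2$ or $pkhu^2$, and both are nonnegative. So $-[\rho P]_0^1\ge0$. The other boundary term is bounded in modulus by $C_\lambda\mathcal O(u)$. Furthermore,
\[
|pk_t|\le C_\lambda s^{-1}\tau^2X^{1-\nu},\qquad|l_tj|+|\tilde h_t|\le C_\lambda s^{-1}\big(\tau^3X^{m+2\beta-2}+\tau^2X^{-\nu}\big).
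\]
By (\ref{trace}), the last integral in $\mathcal D$ is at most $C_\lambda s^{-1}\mathcal M(u)$ in modulus.

To estimate $R$, note that
\[
p\Lambda=\kappa p(2p\eta''+p'\eta')+2\lambda\kappa p^2\eta'^2,\qquad|pg_x+b_0\kappa X^{m-1}|\le C_\lambda\tau X^{m+\beta-1}.
\]
On $(0,x_1]$ we have $j=0$ and $p\Lambda\ge a_0\kappa X^m$. On $[x_1,1]$ we have $|j|\le C\kappa$ and $h\le C\kappa^2$. There the term containing $j$ and the first part of $p\Lambda$ contribute at most $C\mathfrak m$ in modulus to (\ref{R}). The second part of $p\Lambda$ gives a nonnegative contribution, which is at least $c\lambda\mathfrak m$ on $[x_1,x_3]\cup[x_4,1]$. So for large $\lambda$, throughout $I$,
\[
R\ge a_0\kappa X^m\big(U_x^2+\beta^2\kappa^2X^{2\beta-2}U^2\big)-b_0\kappa X^{m-1}UU_x-C_\lambda s^{-1}\mathfrak m-C\mathfrak m\mathbf 1_{(x_3,x_4)} .
\]
Let $Y=\kappa^{1/2}U$, so that $Y_x=\kappa^{1/2}(U_x+\frac\lambda2\eta'U)$. Since $\eta'>0$ on $(0,x_3]$,
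\[
\kappa X^{m-1}UU_x\le X^{m-1}YY_x+C_\lambda s^{-1}\mathfrak m,\qquad X^mY_x^2\le\kappa X^mU_x^2+C_\lambda s^{-1}\mathfrak m .
\]
Now (\ref{hardy}) and (\ref{gap}) yield $\int R\ge c\mathcal M(u)-C\int_{x_3}^{x_4}\mathfrak m$ for large $s$.

Finally, take $\zeta=\kappa\vartheta^2$ in (\ref{aux}), where $\vartheta\in C_0^\infty(\omega)$ equals $1$ on $[x_3,x_4]$. On $\omega$ we have $|\tilde h|\le C_\lambda\tau^2$ and $|\zeta_x|\le C_\lambda\tau|\vartheta|$. Young's inequality then gives $C\int_{x_3}^{x_4}\mathfrak m\le\frac12\int\rho N^2+C_\lambda\mathcal O(u)$. This proves (\ref{D}).

\vspace{1mm}
{\em Step 4. Integration in time.} The first identity in (\ref{aux}) and $[pkU^2]_0^1\le0$ give
\[
-2\mathcal E(u)\le\int\rho\big[-pu_x^2-2pkuu_x+(|j|+|l_t|)u^2\big]\le C_\lambda\tau^2\int\rho u^2 .
\]
The same bound holds for $F$. If $\sigma=1$, then $\E\,\mathcal E(u)\to0$ as $t\to0,T$. Integrating (\ref{ito2}), using (\ref{D}) and letting $n\to\infty$ proves (i).

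If $\sigma=-1$, then $h\ge0$ and $l_t=2(\lambda-t)\kappa\ge\kappa$, so $-2\mathcal E(F)\ge\int\rho(\kappa F^2-pF_x^2)$. Integrate (\ref{ito2}) again, bound $-\mathcal E(u)$ at $t=T$ as above, and let $n\to\infty$. This proves (ii), with $F_x^2$ in place of $sF_x^2$, whenever $F\in L^2_{\mathcal F}(0,T;V)$.

\vspace{1mm}
{\em Step 5. Part (ii) when $F$ does not satisfy the Dirichlet conditions.} Here $s\le\tau\le C_\lambda s$. Let $\theta$ be a smooth cut-off equal to $1$ near each Dirichlet endpoint. We take it supported in $[x_4,1]$ if $\alpha\ge1$, and in $[0,x_3]\cup[x_4,1]$ if $\alpha<1$. Put $F_1=\theta F$, and let $v\in L^2_{\mathcal F}(0,T;V)$ solve
\[
\dd v-(pv_x)_x\dd t+Ks^2v\,\dd t=F_1\dd B,\qquad v(\cdot,0)=0 .
\]
Set $\hat v=e^lv$ and $W=s^2+sX^{-\nu}$. By (\ref{hardy}),
\begin{align*}
\int pv_x(W\rho v)_x&=\int\big[pW(\hat v_x^2-k^2\hat v^2)-s\nu X^{m-1}(\hat v\hat v_x-k\hat v^2)\big]\\
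&\ge(1-\nu c_0)s\int X^m\hat v_x^2-C_\lambda s^2\int W\hat v^2 .
\end{align*}
For $K=K(\lambda)$ large, It\^o's formula for $\int W\hat v^2$ therefore gives
\[
\E\int W\hat v^2\big|_{t=T}+\E\int_{Q_T}\big(sX^m\hat v_x^2+s^2W\hat v^2\big)\le C\,\E\int_{Q_T}W\rho F_1^2 .
\]
Up to a factor $C_\lambda$, the left side bounds $\E\int_0^T\mathcal M(v)$, $\E\int_{Q_T}s^4\rho v^2$ and $s^2\E\int(\rho v^2)|_{t=T}$. By (\ref{trace}) it also bounds $\E\int_0^T\mathcal O(v)$.

The difference $u-v$ solves (\ref{ueq}) with data $f+Ks^2v$ and $F-F_1\in L^2_{\mathcal F}(0,T;V)$, so Step 4 applies to it. Since $\kappa\le C_\lambda W$, we obtain (ii) with the additional terms
\begin{equation}\label{extra}
C\,\E\int_{Q_T}\rho F^2+C_\lambda\E\int_{Q_T}W\rho F_1^2
\end{equation}
on the right. To absorb them, let $Y=e^lF_1$. Then $\rho F_{1,x}^2\ge k^2Y^2-k(Y^2)_x$ and $[kY^2]_0^1\le0$, so
\[
\int(k^2+k_x)\rho F_1^2\le\int\rho F_{1,x}^2\le C\int\rho(F_x^2+F^2).
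\]
On $[x_4,1]$ we have $k^2+k_x\ge cs^2$ for large $s$. On $(0,x_3]$, when $\alpha<1$, we have $1<\beta<2$ and
\[
k^2+k_x\ge c\big(s^2X^{2\beta-2}+sX^{\beta-2}\big)\ge c'\big(s^{2/\beta}+sX^{-\nu}\big),
\]
as one sees by comparing $X$ with $s^{-1/\beta}$. Hence $W\le o(s)(k^2+k_x)$ on the support of $\theta$ as $s\to\infty$. So (\ref{extra}) is at most $o(s)\,\E\int_{Q_T}\rho(F_x^2+F^2)$. Since $\kappa\ge s$, part (ii) follows.
\end{proof}

\end{document}
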